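# Characterization of the count distributions that cannot be obtained by binomial subsampling

Claude

*Autonomous unpublished manuscript*

A count distribution is a top inverse if it is not an independent $p$-thinning for any $p<1$. Puig and Valero asked for a characterization of this class. We give a positivity criterion valid for every count distribution. We then show that, for regular distributions without zero gaps, positivity can be replaced by estimates of size. If the increments of $(k+1)p_{k+1}/p_k$ are bounded above, the top inverses are the distributions whose finite differences violate an explicit bound. If $p_k$ is log-concave, or $p_{k+1}/p_k=q+O(1/k)$ with $q>0$, they are those whose probability generating function fails a maximum modulus inequality around every point of the negative axis. For log-concave distributions with an entire generating function, this inequality also gives the exact limit of the smallest thinning probability compatible with a sum of $n$ independent copies.

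## 1. Introduction

Counts are seldom recorded in full. When each item is recorded independently with probability $p$, the observed count is a binomial subsampling, or independent $p$-thinning, of the true one. It is then natural to ask which values of $p$ are compatible with the observed distribution. At one extreme every $p$ is compatible, and this characterizes the mixed Poisson distributions (Grandell [3], Theorem 2.3). At the other extreme only $p=1$ is, so that the distribution itself shows that no items were lost in this way. Thedéen [14] called such distributions *top inverses*.

Puig and Valero [10], building on Wiuf and Stumpf [16], showed that models closed under binomial subsampling consist of mixed Poisson distributions and thinnings of top inverses. They asked which distributions are top inverses. A zero gap in the probabilities is sufficient, and for bounded support it is also necessary ([14], Corollary 3.1). Example 3 of [10] gives top inverses without zero gaps, whose successive probabilities have unbounded ratios. Yannaros [17] studied the question for renewal processes, and later accounts of thinning include Jørgensen and Kokonendji [6] and Kella and Löpker [7]. Analytically, the problem concerns a radius of absolute monotonicity, a quantity studied for rational functions by van de Griend and Kraaijevanger [15]. For general unbounded supports we know of no earlier characterization beyond the inversion formula, which requires the signs of infinitely many alternating series.

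Theorem 1 in Section 2 characterizes all top inverses by means of matrices whose entries are finite combinations of the probabilities. It is an application of the classical moment problem, and it still consists of sign conditions.

The main results, in Section 3, remove the sign conditions for regular distributions without zero gaps. Theorem 2 applies when the increments of $(k+1)p_{k+1}/p_k$ are bounded above. It shows that being a thinning is then exactly a smoothness property of the probabilities. Theorem 3 reduces this property to one inequality for the probability generating function (pgf), for log-concave distributions and for those with $p_{k+1}/p_k=q+O(1/k)$, $q>0$. The second class includes many heavy-tailed models.

Section 4 concerns additivity. For a log-concave distribution with an entire pgf, Theorem 4 determines how much subsampling is compatible with a large sum. Examples show that the regularity assumptions cannot simply be omitted.

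## 2. Count distributions obtained by binomial subsampling

**Definition 1.** *An independent $p$-thinning of a count variable $Y$ is $\xi_1+\dots+\xi_Y$, where the $\xi_i$ are Bernoulli($p$) variables, independent of each other and of $Y$. A count variable is a top inverse if its distribution is not that of a $p$-thinning for any $p\in(0,1)$.*

Throughout, $X$ is a count variable that is not identically zero. We write $p_k=P(X=k)$ and $a_k=k!\,p_k$. The pgf is $\Phi$, and $R$ is its radius of convergence. A *zero gap* is a pair $k<n$ with $p_k=0<p_n$. The letters $c,C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

**Lemma 1.** *Let $r>0$ and $p=1/(1+r)$. Then $X$ is a $p$-thinning if and only if there are $b_n\ge0$ such that*

$$a_k=\sum_{j\ge0}b_{k+j}\frac{r^j}{j!},\qquad k\ge0. \tag{1}$$

*In that case $\sum_n b_n(z+r)^n/n!$ continues $\Phi$ to the disc $|z+r|<R+r$, and on this disc*

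$$|\Phi(z)|\le\Phi(|z+r|-r). \tag{2}$$

**Proof.** If $X$ is a $p$-thinning of $Y$, then (1) holds with $b_n=n!\,p^nP(Y=n)$. Conversely, (1) and Tonelli's theorem give $\Phi(t)=\sum_n b_n(t+r)^n/n!$ for $t\ge0$. Taking $t=1$ shows that the numbers $b_np^{-n}/n!$ form the distribution of a suitable $Y$. The last assertion follows from $b_n\ge0$. □

**Definition 2.** *The inversion radius $r(X)$ is the supremum of the $r\ge0$ for which (1) has a non-negative solution. The ridge radius $r^*(X)$ is the supremum of the $r\ge0$ for which $\Phi$ continues analytically to $|z+r|<R+r$ and satisfies (2) there.*

Both properties pass to smaller values of $r$. For the first, this holds because thinnings compose. For the second, it follows from the maximum principle. Thus $1/(1+r(X))$ is the infimum of the compatible thinning probabilities, $X$ is a top inverse exactly when $r(X)=0$, and

$$r(X)\le r^*(X).$$

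The name comes from the ridge functions of Linnik and Ostrovskii [8].

The definitions make sense for any power series with non-negative coefficients and positive radius of convergence. Replacing $\Phi(t)$ by $\Phi(st)$ divides both radii by $s$. We call this *rescaling*.

**Theorem 1.** *For $k\ge0$ and $u>0$, let $H^{(k)}(u)$ be the infinite matrix with entries*

$$H^{(k)}_{ij}(u)=\sum_{l=0}^{\min(i,j)}\binom il\binom jl\,l!\,u^l\,a_{k+i+j-l},\qquad i,j\ge0.$$

*Then $X$ is a $p$-thinning if and only if every $H^{(k)}(p/(1-p))$ is positive semidefinite. Hence $X$ is a top inverse if and only if, for every $u>0$, some $H^{(k)}(u)$ has a negative principal minor.*

**Proof.** Put $r=(1-p)/p$ and $(y)_j=y(y-1)\cdots(y-j+1)$. Define a linear functional on polynomials by $\mathcal L[(y)_j]=r^ja_j$. The identity $(y)_i(y)_j=\sum_l\binom il\binom jl l!\,(y)_{i+j-l}$ gives

$$\mathcal L[(y)_k\,(y-k)_i\,(y-k)_j]=r^{k+i+j}H^{(k)}_{ij}(1/r).$$

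So the matrix condition says that $\mathcal L[(y)_kQ^2]\ge0$ for every $k$ and every real polynomial $Q$. On the other hand, (1) says that $\mathcal L$ is integration against the measure with masses $b_nr^n/n!$ on the non-negative integers. Therefore (1) implies the matrix condition.

Assume now the matrix condition. By Hamburger's theorem [13], the case $k=0$ gives a positive measure $\nu$ on $\mathbb R$ representing $\mathcal L$. The series $\sum_n\mathcal L[y^n]x^n/n!=\Phi(r(e^x-1))$ converges near zero, so $\nu$ has an exponential moment. Polynomials are therefore dense in $L^2(|(y)_k|\,\nu)$, and it follows that $(y)_k\ge0$ holds $\nu$-almost everywhere. Only the non-negative integers satisfy this for all $k$. Hence (1) holds. □

At $u=0$ these matrices become the Hankel matrices familiar from mixed Poisson distributions. Related moment problems on the integers are studied by Infusino et al. [5].

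When $p_k>0$, write

$$\lambda_k=\frac{a_{k+1}}{a_k}=\frac{(k+1)p_{k+1}}{p_k}.$$

For a mixed Poisson variable, this is the posterior mean of the intensity given $X=k$ (Robbins [12]). The leading $2\times2$ minors in Theorem 1 give the following consequence.

**Corollary 1.** *If $r(X)>0$, then $X$ has no zero gap, and $\lambda_k-\lambda_{k+1}\le1/r(X)$ whenever $p_{k+1}>0$.*

This covers Example 3 of [10]. Indeed, if $p_{2k+1}/p_{2k}\to\infty$ and the decrements of $\lambda_k$ were bounded, then $p_{k+1}/p_k\to\infty$, which is impossible.

## 3. Characterization

From now on $X$ has no zero gap, and $k$ ranges over its support. Define the finite differences

$$d_{k,j}=\sum_{i=0}^j\binom ji(-\lambda_k)^{j-i}\frac{a_{k+i}}{a_k}.$$

For a mixed Poisson variable they are the posterior central moments of the intensity. In general $d_{k,0}=1$, $d_{k,1}=0$, and their generating function is

$$\psi_k(t)=\sum_{j\ge0}d_{k,j}\frac{t^j}{j!}=e^{-\lambda_kt}\,\frac{\Phi^{(k)}(t)}{a_k}.$$

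Let $K\in[0,\infty]$ be the smallest constant such that

$$|d_{k,j}|\le\{Kj(\lambda_k+Kj)\}^{j/2}\qquad\text{for all }k\text{ and all }j\ge2. \tag{3}$$

Finally, put $\lambda_{-1}=0$ and $L=\sup_k(\lambda_k-\lambda_{k-1})$. Replacing $\Phi(t)$ by $\Phi(st)$ multiplies $K$ and $L$ by $s$.

**Theorem 2.** *Suppose that $X$ has no zero gap and that $L<\infty$. Then $X$ is a top inverse if and only if $K=\infty$. More precisely, for an absolute constant $C$,*

$$\frac1{r(X)}\le100\max(K,L),\qquad K\le C\max\Big(L,\frac1{r(X)}\Big).$$

We verify (3) through the following lemma.

**Lemma 2.** *Suppose that $C_0\ge1$ and that, for all $k$, the function $\psi_k$ is analytic on $|t|\le1/C_0$ and satisfies $|\psi_k(t)|\le C_0\exp(C_0\lambda_k|t|^2)$ there. Then $K$ is bounded by a constant depending only on $C_0$.*

**Proof.** Cauchy's estimate on the circle of radius $\min(1/C_0,\sqrt{j/\lambda_k})$ gives

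$$|d_{k,j}|\le(C_0^2e^{C_0})^j\{j\max(j,\lambda_k)\}^{j/2}.\qquad □$$

**Proof of Theorem 2.** We begin with the first inequality. After rescaling we may assume $K,L\le1$. Then $\lambda_k\le k+1$, so $R\ge1$. Put $x=1/100$. It suffices to prove that $\Phi^{(n)}(-x)\ge0$ for every $n$ in the support, because Taylor expansion at $-x$ then gives (1) with $r=x$.

The idea is to expand $\Phi^{(n)}$ in the differences at a suitable index $k\le n$. Write $m=n-k$ and $\lambda=\lambda_k$. Differentiate $\Phi^{(k)}(t)=a_ke^{\lambda t}\psi_k(t)$ a further $m$ times, using $\partial_t^m(t^je^{\lambda t})=\partial_\lambda^j(\lambda^me^{\lambda t})$. This gives

$$\Phi^{(n)}(-x)=a_k\lambda^me^{-\lambda x}\Big(1+\sum_{j\ge2}g_jd_{k,j}\Big), \tag{4}$$

where $g(z)=\sum_jg_jz^j=(1+z/\lambda)^me^{-xz}$. When $m=0$, the factors with exponent $m$ are read as one.

Let $W_j=4\sqrt{j(\lambda+j)}$. We shall choose $k$ so that

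$$|g(z)|\le2^j\qquad\text{for }|z|=W_j,\ j\ge2. \tag{5}$$

Cauchy's estimate and (3) then give $|g_jd_{k,j}|\le2^{-j}$, so (4) is positive.

If $\lambda_n\le512$, take $k=n$. Then $g(z)=e^{-xz}$ and $xW_j\le0.65j$, so (5) holds.

If $\lambda_n>512$, take the smallest $k\ge0$ with $k+x\lambda_k\ge n$. Since $L\le1$, we have

$$0\le x\lambda-m\le2,\qquad\lambda_n\le\lambda+m\le(1+x)\lambda.$$

In particular $\lambda>500$. The inequality $|(1+\zeta)e^{-\zeta}|\le e^{|\zeta|^2/2}$, valid for all complex $\zeta$, gives

$$|g(z)|\le\exp\Big(\frac{x|z|^2}{2\lambda}+\frac{2|z|}{\lambda}\Big).$$

For $2\le j\le\lambda$ we have $W_j^2\le32j\lambda$, so on $|z|=W_j$ the exponent is at most $0.16j+0.36j<j\log2$. For $j>\lambda$ we have $W_j\le6j$, and we use instead $|g(z)|\le e^{2x|z|}$. This proves (5).

For the second inequality, rescale so that $L\le1$ and (1) holds with $r=1$. Fix $k$ and put $\lambda=\lambda_k$. Then

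$$F(t):=\frac{\Phi^{(k)}(t)}{a_k}=\mathrm E(1+t)^N,\qquad P(N=j)=\frac{b_{k+j}}{j!\,a_k}.$$

For $|t|\le1/4$ put $\tau=|1+t|-1$. Then

$$|F(t)|\le F(\tau),\qquad|\tau|\le|t|,\qquad\tau\le\operatorname{Re}t+|t|^2.$$

If $\tau\ge0$, the bound $a_{k+j}/a_k\le\lambda(\lambda+1)\cdots(\lambda+j-1)$ gives

$$F(\tau)\le(1-\tau)^{-\lambda}\le e^{\lambda\tau+\lambda\tau^2}.$$

If $\tau=-y<0$, let $m=\lfloor y\lambda\rfloor$. Note that $m\le k$, because $\lambda\le k+1$. Suppose first that $m\ge1$. By (1), and because $\lambda_{k-i}\ge\lambda-i$,

$$\mathrm E(N+m)^{-m}\le\frac{a_{k-m}}{a_k}\le\{\lambda(1-y)\}^{-m}.$$

Maximizing $e^{-yv}v^m$ over $v>0$ gives

$$(1-y)^N(N+m)^m\le(1-y)^{-m}\Big(\frac m{ey}\Big)^m\le(1-y)^{-m}\Big(\frac\lambda e\Big)^m.$$

Combining these bounds,

$$F(-y)\le e^{-m}(1-y)^{-2m}\le e^{1-\lambda y+3\lambda y^2}.$$

The final bound is trivial when $m=0$.

In all cases $|\psi_k(t)|\le e\cdot\exp(4\lambda|t|^2)$ for $|t|\le1/4$. Lemma 2 completes the proof. □

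In particular, if $\lambda_k$ is bounded, then $K,L\le\sup_k\lambda_k$ and $X$ is not a top inverse.

*Remark.* The assumption $L<\infty$ cannot be omitted. Take a mixed Poisson variable whose mixing distribution has support $\{4^i:i\ge0\}$. Then $r(X)=\infty$ and $1\le\lambda_k\to\infty$. Since $d_{k,2}=\lambda_k(\lambda_{k+1}-\lambda_k)$, a finite $K$ would make the increments bounded. Then $\lambda_k$ would come within a bounded distance of each point $2\cdot4^i$. At these indices the posterior variance $d_{k,2}$ is at least $c\lambda_k^2$, contradicting (3).

### 3.1. A criterion in terms of the generating function

For two large classes of distributions, the obvious necessary condition (2) is also sufficient, after a reduction of $r$.

**Theorem 3.** *Suppose that $X$ has no zero gap and that one of the following holds:*

(a) *$X$ is log-concave, that is, $p_k^2\ge p_{k-1}p_{k+1}$ for all $k\ge1$;*

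(b) *$p_{k+1}/p_k=q+O(1/k)$ for some $q>0$.*

*Then the following assertions are equivalent:*

(i) *$X$ is not a top inverse.*

(ii) *$r^*(X)>0$.*

(iii) *For some $r>0$ and $B<\infty$, the pgf continues analytically to $|z+r|<R+r$, and*

$$\max_{|z+r|=\sigma+r}|\Phi(z)|\le B\,\Phi(\sigma),\qquad0\le\sigma<R.$$

*In case* (b), *the right-hand side in* (iii) *may be replaced by $B(1-\sigma/R)^{-B}$. In case* (a), *there is an absolute constant $c>0$ such that*

$$c\min\{r^*(X),\,p_0/p_1\}\le r(X)\le r^*(X). \tag{6}$$

We use the two-constants theorem (Ransford [11], Section 4.3). Suppose that a subharmonic function is at most $M_1$ on a domain and at most $M_0\le M_1$ on a part of the boundary. Then its value at a point is at most $\omega M_0+(1-\omega)M_1$, where $\omega$ is the harmonic measure of that part seen from the point.

**Proof.** Lemma 1 gives (i) ⇒ (ii), and (ii) gives (iii) with $B=1$. In case (b) we have $R=1/q$ and

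$$c(k+1)^{-C}\le p_kR^k\le C(k+1)^C. \tag{7}$$

So in this case (iii) implies its modified form. We prove (i) from (iii) in case (a), and from the modified form in case (b).

Put $\rho_k=p_k/p_{k+1}$. By the maximum principle we may replace $r$ by $\min(r,\inf_k\rho_k)$. After rescaling, $r=1$ and $\rho_k\ge1$ for all $k$. In case (a), $\rho_k$ is non-decreasing, so $L\le1$. In case (b), $\lambda_k=(k+1)/R+O(1)$, so $L<\infty$.

By Theorem 2, it is enough to verify the hypothesis of Lemma 2. In case (a) our constants will depend only on $B$, which also proves (6). In case (b) they may depend on $X$, so we may assume that $k$ is large. If $\lambda_k=0$, then $\psi_k=1$. Otherwise write

$$\rho=\rho_k,\qquad\lambda=\lambda_k=\frac{k+1}{\rho},\qquad\pi_i=\frac{p_{k+i}\,\rho^i}{p_k}\quad(i\ge-k).$$

*Step 1: a bound in the complex plane.* Let $\sigma=\rho e^\eta<R$ with $|\eta|\le1/4$. Let $M(\sigma)$ be the maximum of $|\Phi|$ on the circle $z=(\sigma+1)e^{i\theta}-1$. For $|t|\le1/4$ write $1+t=(1+\tau)e^{i\theta_0}$. For $|\theta-\theta_0|\le\pi$,

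$$|z-t|^2=(\sigma-\tau)^2+4(\sigma+1)(1+\tau)\sin^2\frac{\theta-\theta_0}2\ge(\sigma-\tau)^2\Big(1+\frac{c(\theta-\theta_0)^2}{\sigma}\Big).$$

Therefore

$$\int|z-t|^{-k-1}\,d\theta\le C\lambda^{-1/2}(\sigma-\tau)^{-k-1}.$$

Apply Cauchy's formula for $\Phi^{(k)}(t)$ on this circle. Since $(k+1)/\sigma=\lambda e^{-\eta}$ and $\tau\le\operatorname{Re}t+|t|^2$, we obtain

$$|\psi_k(t)|\le\frac{C\,M(\sigma)}{p_k\sigma^k\sqrt\lambda}\exp\big(C\lambda|t|^2+C\lambda|\eta|\,|t|\big),\qquad|t|\le\tfrac14. \tag{8}$$

The factor in front of the exponential may be large. We shall remove it by comparison with a geometric tail. Define

$$\chi(t)=1-(1-t/\rho)^{k+1}e^{\lambda t}\psi_k(t).$$

For $|t|\le1/4$,

$$\big|\log\{(1-t/\rho)^{k+1}e^{\lambda t}\}\big|\le\lambda|t|^2. \tag{9}$$

For real $t\in[0,1/4]$, the expansion $\Phi^{(k)}(t)/a_k=\sum_i\binom{k+i}i(t/\rho)^i\pi_i$ shows that

$$\chi(t)=\mathrm E(1-\pi_N). \tag{10}$$

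Here $N$ is negative binomial, with $P(N=i)=\binom{k+i}i(t/\rho)^i(1-t/\rho)^{k+1}$ and $\mathrm EN\le2\lambda t$.

*Step 2: a large factor in* (8) *makes $\chi$ small on the positive axis.* We claim that there are a constant $\gamma\ge1$ and a number $A=A_k\ge c$ such that

$$|\psi_k(t)|\le CA^\gamma e^{C\lambda|t|^2}\qquad(|t|\le\tfrac14), \tag{11}$$

and, whenever $A\ge e$,

$$|\chi(t)|\le CA^{-1/2}\qquad\text{for }0\le t\le T:=\min\Big(\frac14,\sqrt{\frac{\log A}{\lambda}}\Big). \tag{12}$$

In case (a), the sequence $\pi_i$ is log-concave and $\pi_0=\pi_1=1$, so $\pi_i\le1$ for all $i$. Let $D$ be the largest integer in $[1,k+1]$ with $\pi_D\ge1/e$. Log-concavity gives

$$0\le1-\pi_i\le i/D\qquad(i\ge0). \tag{13}$$

If $D\le k$, it also gives $\pi_i\le e^{1-i/(2D)}$ for $i\ge0$, and we take $\eta=1/(4D)$. If $D=k+1$, we take $\eta=-1/(4D)$. In either case $\sigma<R$ and

$$\frac{\Phi(\sigma)}{p_k\sigma^k}=\sum_{i\ge-k}\pi_ie^{\eta i}\le CD.$$

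Set $A=D/\sqrt\lambda$. Evaluating (8) at $t=0$ and using (iii) shows that $A\ge c$. Consequently

$$\lambda|\eta|\,|t|=\frac{\sqrt\lambda\,|t|}{4A}\le C(1+\lambda|t|^2),$$

and (8) gives (11) with $\gamma=1$. By (10) and (13), $|\chi(t)|\le2\sqrt\lambda\,t/A$ on $[0,1/4]$. This gives (12).

In case (b), take $\sigma=R(1-1/k)$ and $A=\sqrt k$. Then $\eta=O(1/k)$, $\lambda\asymp k$ and $M(\sigma)\le Ck^C$. So (7) and (8) give (11). Moreover $|\log\pi_i|\le Ci/k$ for $i\ge0$. By (10),

$$|\chi(t)|\le\mathrm Ee^{CN/k}-1\le Ct\qquad(0\le t\le\tfrac14).$$

Since $T\le C\sqrt{(\log k)/k}$, we obtain (12).

*Step 3: interpolation.* If $A\le e$, then (11) is already the required bound. Otherwise (9) and (11) give $|\chi|\le CA^{\gamma'}$ on $|t|\le T$, for a constant $\gamma'$.

Apply the two-constants theorem to $\log|\chi|$ on this disc slit along $[0,T]$. The harmonic measure of the slit depends only on $t/T$, and it tends to one as $t/T\to0$. Choose $\varepsilon\in(0,1)$ so that it is at least $2\gamma'/(2\gamma'+1)$ when $|t|\le\varepsilon T$. By (12), $|\chi|\le C$ on this smaller disc. Then (9) gives

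$$|\psi_k(t)|\le Ce^{\lambda|t|^2}\qquad(|t|\le\varepsilon T).$$

If $\varepsilon T<|t|\le\varepsilon/4$, then $T<1/4$ and $A=e^{\lambda T^2}\le e^{\lambda|t|^2/\varepsilon^2}$. So (11) gives $|\psi_k(t)|\le Ce^{C\lambda|t|^2}$ in this range too. Lemma 2 applies. □

As an application, Thedéen's criterion for bounded support extends to all distributions of hypergeometric type.

**Corollary 2.** *Suppose that, for large $k$, $p_k>0$ and $p_{k+1}/p_k$ is a rational function of $k$. Then $X$ is a top inverse if and only if it has a zero gap.*

**Proof.** Assume that there is no zero gap, and let $q$ be the limit of the ratio. If $q=0$, then $\lambda_k$ is bounded and Theorem 2 applies.

If $q>0$, condition (b) holds. The recurrence for $p_k$ gives a linear differential equation for $\Phi$, with polynomial right-hand side, whose only finite singular points are $0$ and the regular singular point $R$. Hence $\Phi$ continues to $\mathbb C\setminus[R,\infty)$, with $|\Phi(z)|\le C|z-R|^{-C}$ near $R$. The modified form of (iii) follows. □

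**Example 1.** Let

$$p_k\propto2^{-k}\{k+1+\varepsilon(-1)^ke^{-\sqrt k}\}.$$

For small $\varepsilon>0$ this distribution is log-concave. By Pringsheim's theorem its pgf is singular at $-2$, while $R=2$. It is therefore a top inverse.

For each fixed $j$, however, $\lambda_k$ and $d_{k,j}$ differ from those of a negative binomial distribution by $o(1)$ as $k\to\infty$. Thus (3) holds with a finite constant on every bounded range of $j$. All orders are needed in Theorem 2, even for log-concave distributions.

**Example 2.** Let $a_k$ be proportional to $1/k$ when $k\equiv2\pmod4$, and to $1$ otherwise. At the exceptional indices $\lambda_k=k$ and $\lambda_{k+1}=1$. By Corollary 1, $X$ is a top inverse.

For the sum of two independent copies, the corresponding sequence is $\sum_i\binom kia_ia_{k-i}\asymp2^k$. Its successive ratios are bounded, so the sum is not a top inverse. Since $\Phi$ is entire, inequality (2) passes from $\Phi^2$ to $\Phi$, and $r^*(X)>0$. Hence Theorem 3 is false without a regularity assumption.

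## 4. Sums of independent counts

Let $S_n$ be the sum of $n$ independent copies of $X$. Thinning commutes with addition, so $r(S_n)\ge r(X)$. The next result identifies the limit.

**Theorem 4.** *Suppose that $X$ is log-concave, has no zero gap and has an entire pgf. Then*

$$r(X)\le r(S_n)\le r^*(X),\qquad\lim_{n\to\infty}r(S_n)=r^*(X).$$

*In particular, for every $n$, $S_n$ is a top inverse if and only if $X$ is.*

For bounded support, the limit can be deduced from the theorem of De Angelis [2] on polynomials whose high powers have positive coefficients; see also Bergweiler and Eremenko [1] and Michelen and Sahasrabudhe [9]. We use the saddle-point method, as in Hayman [4] and [2]. The additional task is to obtain estimates that are uniform over an unbounded support. We start with some standard properties of log-concave distributions.

**Lemma 3.** *Let $Z$ be an integer-valued variable whose probabilities are log-concave on an interval of integers. Let $k$ be a mode, $\mu$ the mean and $w>0$ the variance. With absolute constants,*

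$$\mathrm E\big[(Z-\mu)^2e^{c|Z-\mu|/(1+\sqrt w)}\big]\le Cw,\qquad|\mathrm Ee^{i\theta Z}|\le(1+w\theta^2)^{-c}\quad(|\theta|\le\pi),$$

*and $P(Z=k\pm1)\le Cw\,P(Z=k)$.*

**Proof.** Shift so that $k=0$, and put $\pi_i=P(Z=i)/P(Z=0)$. Let $h$ be the least positive integer with $\max(\pi_h,\pi_{-h})\le1/2$.

If $h=1$, let $\epsilon=\max(\pi_1,\pi_{-1})$. Then $\pi_i\le\epsilon^{|i|}$ and $w\asymp\epsilon$, which gives the first and third assertions. The mode and its larger neighbour give $1-|\mathrm Ee^{i\theta Z}|^2\ge c\epsilon\theta^2$, and the second assertion follows.

If $h\ge2$, then $\pi_i\le2^{1-|i|/h}$, while $\pi_i>1/2$ on $h$ consecutive integers. Hence $P(Z=0)\asymp1/h$ and $w\asymp h^2$, which gives the first and third assertions. The distribution contains the uniform distribution on these integers as a mixture component of weight at least $c$. So

$$|\mathrm Ee^{i\theta Z}|\le1-c\min(1,h^2\theta^2).$$

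Summation by parts also gives $|\mathrm Ee^{i\theta Z}|\le C/(h|\theta|)$. These two bounds imply the second assertion. □

**Proof of Theorem 4.** If $S_n$ satisfies (1) with $r>0$, then $\Phi^n$ satisfies (2) and is positive on $(-r,\infty)$. Taking roots gives (2) for $\Phi$. Thus $r(S_n)\le r^*(X)$. The last assertion now follows from Theorem 3.

To prove the limit, fix $0<r<r'<r^*(X)$, and put $\delta=r'-r$ and $G(z)=\Phi(z-r)$. We must show that $G^n$ has non-negative coefficients for all large $n$. Constants may depend on $X$, $r$ and $r'$.

*Step 1: the saddle point.* By (2), $\Phi(s-r')$ is the maximum modulus of $\Phi(z-r')$ on $|z|=s$. It is therefore strictly increasing, and its logarithm is convex in $\log s$. Hence $\ell=\Phi'/\Phi$ is positive on $(-r',\infty)$, and

$$\ell'(\rho)\ge-\frac{\ell(\rho)}{\rho+r'}. \tag{14}$$

For $s>0$ put $\rho=s-r$, and define

$$m(s)=s\ell(\rho),\qquad v(s)=sm'(s),\qquad\varphi_s(\theta)=\frac{G(se^{i\theta})}{G(s)}.$$

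By (14), $v\ge m\delta/(s+\delta)>0$. So $m$ increases from $0$ to $\deg\Phi\le\infty$.

When $\rho>0$, let $Z$ have the log-concave probabilities $p_k\rho^k/\Phi(\rho)$. Its mean is $\mu=\rho\ell$. Its variance $w=\rho\ell+\rho^2\ell'$ satisfies

$$w\ge\frac{\rho\,\ell\,r'}{\rho+r'},\qquad v=\Big(\frac s\rho\Big)^2w-\frac{rs\ell}{\rho}.$$

Since $r<r'$, there is an $s_0\ge2r'+1$ such that

$$v\asymp w,\qquad\ell\le Cw\qquad(s\ge s_0). \tag{15}$$

*Step 2: uniform estimates.* We prove the following three statements, the first two for all $s>0$.

(A) For $|\theta|\le\pi$, we have $|\varphi_s(\theta)|\le(1+v\theta^2)^{-c}$.

(B) For $|\theta|\le c/(1+\sqrt v)$,

$$\log\varphi_s(\theta)=im\theta-v\theta^2/2+O\big(v(1+\sqrt v)|\theta|^3\big).$$

(C) Every sequence of values of $s$ with $v\to0$ has a subsequence along which

$$\log\frac{G(s\zeta)}{\zeta^kG(s)}=v\{\alpha(\zeta-1)+\beta(\zeta^{-1}-1)+o(1)\}$$

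locally uniformly in $\zeta\ne0$, for some integers $k=k(s)$ and constants $\alpha,\beta\ge0$.

For $s\le s_0$ we have $v\asymp s$. Statement (B) follows from the analyticity of $\log G$ near $[0,s_0]$. Statement (C) follows from its expansion at zero, with $k=0$, $\alpha=1$ and $\beta=0$. For (A), inequality (2) at $r'$ gives

$$|G(se^{i\theta})|\le G(|se^{i\theta}+\delta|-\delta)\le G(s-cs\theta^2)\le G(s)e^{-cs\theta^2}.$$

Now let $s\ge s_0$. To prove (A), use the map $\xi=1/(\rho-z)$. For $x\ge0$, it sends $z=(\rho+x)e^{i\theta}-x$ to

$$\xi=\frac{1+i\cot(\theta/2)}{2(\rho+x)}.$$

The region between the circles $x=0$ and $x=r'$ becomes a vertical strip. On this strip, $U=\log(|\Phi|/\Phi(\rho))$ is subharmonic and non-positive, by (2).

The point corresponding to $z=se^{i\theta}-r$ is at a distance from both edges comparable with the width of the strip. Consider the segment of the edge $x=0$ whose vertical distance from this point is at most that width. Its harmonic measure is at least $c$. It corresponds to points $\rho e^{i\theta'}$ with

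$$|\cot(\theta'/2)|\le|\cot(\theta/2)|+1,$$

so $|\theta'|\ge c|\theta|$. By Lemma 3 and (15), $U\le-c\log(1+v\theta^2)$ on this segment. The two-constants theorem gives (A).

For (B), Lemma 3 gives

$$\log\frac{\Phi(\rho e^y)}{\Phi(\rho)}=\mu y+O(w|y|^2)$$

for complex $|y|\le c/(1+\sqrt w)$. Also $se^y-r=\rho e^{y'}$, with $y'=sy/\rho+O(|y|^2/\rho)$. By (15),

$$\log\frac{G(se^y)}{G(s)}=my+O(v|y|^2)\qquad\text{for }|y|\le\frac c{1+\sqrt v}.$$

Cauchy's estimates on a smaller disc give (B).

For (C), we must have $s\to\infty$ and $w\to0$. Let $k$ be a mode of $Z$, and put

$$\alpha_0=\frac{P(Z=k+1)}{P(Z=k)},\qquad\beta_0=\frac{P(Z=k-1)}{P(Z=k)}.$$

Both are $O(w)$. Log-concavity gives

$$\Phi(z)=p_kz^k\{1+\alpha_0z/\rho+\beta_0\rho/z+O(w^2)\},$$

uniformly for $z/\rho$ in compact subsets of $\mathbb C\setminus\{0\}$. Moreover $k/\rho=\ell+O(w/\rho)=O(w)$. Substituting $z=s\zeta-r$, we find that the logarithm in (C) equals

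$$\alpha_0(\zeta-1)+(\beta_0-kr/s)(\zeta^{-1}-1)+o(v).$$

Along a subsequence, the two coefficients divided by $v$ converge to $\alpha\ge0$ and $\beta\in\mathbb R$. The inequality $|G(-s\epsilon)|\le G(s\epsilon)$ gives $\beta\ge-\alpha\epsilon^2$ for every $\epsilon>0$. Hence $\beta\ge0$.

*Step 3: positivity.* Suppose that, along a sequence $n\to\infty$, the coefficient of $z^N$ in $G^n$ is negative for some $N=N(n)$. The constant coefficient is positive, and so is the leading one when $\Phi$ is a polynomial. Thus $0<N<n\deg\Phi$, and we can choose $s$ with $nm(s)=N$. The coefficient has the sign of

$$J=\frac1{2\pi}\int_{-\pi}^{\pi}\varphi_s(\theta)^ne^{-iN\theta}\,d\theta.$$

Passing to a subsequence, either $nv\to\infty$ or $nv\to\kappa<\infty$.

In the first case substitute $\theta=u/\sqrt{nv}$. By (B), the integrand tends to $e^{-u^2/2}$. By (A), it is bounded by $(1+cu^2)^{-1}$ for large $n$. Therefore $\sqrt{nv}\,J\to(2\pi)^{-1/2}>0$.

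In the second case apply (C). Differentiation at $\zeta=1$ shows that the integers $N-nk$ converge to $\kappa(\alpha-\beta)$, which is consequently an integer. Hence

$$J\to P\{\Pi_1-\Pi_2=\kappa\alpha-\kappa\beta\}>0,$$

where $\Pi_1,\Pi_2$ are independent Poisson variables with means $\kappa\alpha$ and $\kappa\beta$, possibly zero.

Both cases contradict $J<0$. So $r(S_n)\ge r$ for all large $n$, and letting $r\uparrow r^*(X)$ finishes the proof. □

The last two examples show that addition can increase the inversion radius, and that Theorem 4 needs an entire pgf.

**Example 3.** Let $X$ have the log-concave probabilities $(7,14,17,10,2)/50$ on $\{0,\dots,4\}$. Its pgf is $Q(t+1)/25$, where

$$Q(z)=1+z-\tfrac12z^2+z^3+z^4.$$

The coefficients of $Q^2$ are $1,2,0,1,\tfrac{17}4,1,0,2,1$. Thus $S_2$ is compatible with a reporting probability of $1/2$, although $X$ is not.

**Example 4.** Let $\Phi(t)\propto(1+t/2)^{1/2}(1-t/2)^{-2}$. Then $p_k\propto2^{-k}e_k$, where

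$$e_k=s_0+\dots+s_k,\qquad s_j=\sum_{i\le j}\binom{1/2}i\in[1,\tfrac32].$$

Since $|s_{k+1}-s_k|\le1/(2k+2)$, we have

$$e_k^2-e_{k-1}e_{k+1}=s_ks_{k+1}-e_k(s_{k+1}-s_k)\ge\tfrac14.$$

So $X$ is log-concave. For odd $n$, $\Phi^n$ has a branch point at $-2$, and $S_n$ is a top inverse. For even $n$, $\Phi(z-2)^n$ has non-negative coefficients, and $S_n$ is a $1/3$-thinning. Here $r(S_n)$ has no limit.
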